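\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{The Capacity of Local Action Variance in Reinforcement Learning with Entropy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian policy can share one action variance among all states, or it can compute the variance from the state. Liu, Gu and Liu proposed local variance scales in order to enlarge the representation capacity of soft policy gradient methods. We determine how far this idea can be taken. Suppose that actions have dimension $d$ and that the soft action-value function is concave in the action, with condition number $\kappa$. We measure the worst-case loss against the best Gaussian policy, per step and per unit of temperature. To leading order, a global covariance loses $\frac d2\log\kappa$, and local scales still lose $\frac{d-1}2\log\kappa$. Now give the policy $k$ further real outputs per state, decoded by any fixed finite architecture with trainable global weights. We prove that the best possible loss is $\frac{d-g(k)}2\log\kappa+O(1)$, where $g(k)=\min_{n\ge1}\left(\frac{n+1}2+\frac kn\right)\approx\sqrt{2k}$. Products of $k$ Givens rotations attain this value, while low-rank corrections are far from it. We also prove that a policy which uses $N$ covariance matrices, decoded in any way, improves on the worst case of a global covariance by at most $\sqrt{2\log\kappa\,\log N}+\frac12\log\kappa$, for every $d$ and every $\kappa\ge4$. The constant $\sqrt2$ is optimal.
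\end{abstract}

\section{Introduction}

Most deep reinforcement learning methods for continuous control draw their actions from a Gaussian distribution. A network computes the mean, and the covariance is usually handled in a much simpler way. On-policy methods such as PPO \cite{ppo} commonly keep one global vector of variances, while Soft Actor-Critic \cite{sac} outputs a diagonal covariance at each state. Under entropy regularization this choice affects the best attainable value, because the log-determinant of the covariance is part of the reward.

Liu, Gu and Liu \cite{liu} derive a soft policy gradient theorem and point out that a global variance restricts what the policy can express. They list four schemes: a global variance, a local variance, a global variance times a local scale, and the same product with the local scale clipped. This raises three questions. First, how much does the global variance lose? Second, how much of that loss do the local schemes recover? Third, could a better design recover most of it with a similar number of outputs? The last question is the hardest, since it ranges over all designs. These include low-rank terms, Kronecker factors, sparse precision matrices and learned nonlinear decoders.

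In this paper we answer the three questions, in the worst case, for problems whose soft action-value function is concave in the action. Our main result is the variance capacity theorem. To leading order, a global covariance pays $\frac12\log\kappa$ for each of the $d$ action dimensions. Local scales remove this cost for exactly one dimension. With $k$ more outputs, the best design removes it for exactly $g(k)\approx\sqrt{2k}$ dimensions. Halving the loss therefore takes about $d^2/8$ outputs, and a loss that stays bounded in $\kappa$ takes all $d(d-1)/2$ rotational degrees of freedom. A second lower bound counts bits in place of real outputs. It makes no assumption on the architecture and is informative at a fixed condition number. The earlier bounds that we know of concern particular families of matrices, and we review them in Section~\ref{sec:heads}.

\section{Background}

\subsection{MDP}

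We consider Markov decision processes with the following components:
\begin{itemize}
\item a Borel state space with an initial distribution, and the action space $\R^d$, where $d\ge2$;
\item a transition kernel $P(\cdot|s,a)$ and a measurable reward $r(s,a)$;
\item a discount factor $\gamma\in(0,1)$ and a temperature $\alpha>0$.
\end{itemize}
A Gaussian policy is $\pi(\cdot|s)=\mathcal N(\mu_s,\Sigma_s)$, where $\mu_s$ and $\Sigma_s\succ0$ are measurable in $s$. The mean is never restricted in this paper. Logarithms are natural. For $\kappa>1$ we write
\[
\ell=\log\kappa,\qquad \cK=\{H=H^\top: I\preceq H\preceq\kappa I\},\qquad
D(\Sigma,H)=\tfrac12\big[\tr(H\Sigma)-d-\log\det(H\Sigma)\big].
\]
The quantity $D(\Sigma,H)\ge0$ is the divergence $\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,H^{-1})\big)$.

\subsection{Maximum Entropy Reinforcement Learning}

Let $\Ent$ denote differential entropy. The objective is
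\[
J(\pi)=\E\sum_{t\ge0}\gamma^t r_\pi(s_t),\qquad r_\pi(s)=\E_{a\sim\pi(\cdot|s)}r(s,a)+\alpha\Ent(\pi(\cdot|s)).
\]
We call an MDP \emph{$\kappa$-conditioned} if there is a bounded measurable function $v^*$ such that $q^*(s,a)=r(s,a)+\gamma\E[v^*(s')|s,a]$ is $C^2$ in $a$ and
\begin{align}
v^*(s)&=\max_{\mu,\Sigma}\Big\{\E_{a\sim\mathcal N(\mu,\Sigma)}q^*(s,a)+\alpha\Ent(\mathcal N(\mu,\Sigma))\Big\},\label{eq:bellman}\\
-\alpha^{-1}\nabla_a^2q^*(s,a)&\in\cK\qquad\text{for all }s,a.\label{eq:curv}
\end{align}
Eq.~(\ref{eq:bellman}) is the soft Bellman equation for Gaussian policies. Any curvature interval $[\lambda,\kappa\lambda]$ reduces to Eq.~(\ref{eq:curv}) after rescaling the actions. The maximizer $(\mu^*_s,\Sigma^*_s)$ is unique, by strong concavity in $(\mu,\Sigma^{1/2})$, and it is measurable in $s$.

Let $\alpha\Delta_\pi(s)\ge0$ be the amount by which $(\mu_s,\Sigma_s)$ falls short of the maximum in Eq.~(\ref{eq:bellman}). Then $r_\pi(s)=v^*(s)-\gamma\E_\pi[v^*(s')|s]-\alpha\Delta_\pi(s)$. This is bounded above, so $J(\pi)\in[-\infty,\infty)$ is well defined. The usual telescoping argument \cite{kakade,neu} shows that $J^*=\E v^*(s_0)$ is the best value of a Gaussian policy, and that
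\begin{equation}\label{eq:loss}
\mathrm{Loss}(\pi):=\frac{1-\gamma}{\alpha}\big(J^*-J(\pi)\big)=(1-\gamma)\,\E\sum_{t\ge0}\gamma^t\Delta_\pi(s_t).
\end{equation}
For a class $\Pi$ of Gaussian policies we study
\[
L(\Pi)=\sup_{\kappa\text{-conditioned MDP}}\ \inf_{\pi\in\Pi}\ \mathrm{Loss}(\pi).
\]
The policy is chosen after the MDP. A lower bound on $L(\Pi)$ therefore applies to every training algorithm.

The problem reduces to one about matrices. Given a distribution $\nu$ on $\cK$, let the states be matrices $H\in\cK$, drawn independently from $\nu$ at every step, and let $r(H,a)=-\frac\alpha2a^\top Ha$. Here $q^*$ equals $r$ plus a constant, so the MDP is $\kappa$-conditioned. A direct calculation gives $\Delta_\pi(H)=D(\Sigma_H,H)+\frac12\mu_H^\top H\mu_H$.

Conversely, take any $\kappa$-conditioned MDP and put $f=-q^*(s,\cdot)/\alpha$. The Gaussian identity $\nabla_\Sigma\E f=\frac12\E\nabla^2f$ and stationarity at $\Sigma_s^*$ give $(\Sigma_s^*)^{-1}=\E\nabla^2f\in\cK$. Suppose that $\pi$ has mean $\mu_s^*$. Integrating the same identity along the segment from $\Sigma_s^*$ to $\Sigma_s$ gives an averaged Hessian $\bar H\in\cK$ with
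\begin{equation}\label{eq:price}
\Delta_\pi(s)=\tfrac12\tr\big(\bar H(\Sigma_s-\Sigma_s^*)\big)-\tfrac12\log\frac{\det\Sigma_s}{\det\Sigma_s^*}=D(\Sigma_s,\bar H)-D(\Sigma_s^*,\bar H).
\end{equation}
The trace term is nonpositive when $\Sigma_s\preceq\Sigma_s^*$. We have shown the following.

\begin{lemma}\label{lem:red}
(a) For each distribution $\nu$ on $\cK$ there is a $\kappa$-conditioned MDP in which every Gaussian policy satisfies $\mathrm{Loss}(\pi)\ge\E_{H\sim\nu}D(\Sigma_H,H)$.

(b) In every $\kappa$-conditioned MDP, $H_s:=(\Sigma^*_s)^{-1}$ lies in $\cK$. If $\mu_s=\mu_s^*$ and $\Sigma_s\preceq H_s^{-1}$ for all $s$, then $\mathrm{Loss}(\pi)\le\sup_s\big[-\frac12\log\det(H_s\Sigma_s)\big]$.
\end{lemma}

Whenever we use part (b), the map from $H_s$ to $\Sigma_s$ can be chosen semialgebraic, so the resulting policy is measurable.

\subsection{Variance Heads}\label{sec:heads}

Restricted covariances have been studied in several fields. In variational inference, Margossian and Saul \cite{ms} analyze diagonal approximations of a Gaussian and bound their error in terms of the dimension and a condition number. Diagonal plus low-rank families are also standard there \cite{ong}. Cao and Bouman \cite{smt} represent the eigenvectors of a covariance by a short product of Givens rotations, and this is the family that we will prove optimal. Frerix and Bruna \cite{fb} show by a covering argument that $o(d^2/\log d)$ Givens rotations cannot approximate a typical orthogonal matrix. Finite codebooks of subspaces are studied in communication theory \cite{dai}. The error of the best Gaussian itself \cite{kr} is a separate question, which does not enter Eq.~(\ref{eq:loss}).

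A lower bound for all designs with $k$ real outputs needs some regularity, since a space-filling curve encodes every covariance in one number. This issue is familiar from nonlinear approximation \cite{warren}. We call a set or a map \emph{tame} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{dmm}. This covers every finite composition of arithmetic, comparisons, $\exp$, $\log$, $\tanh$, softplus, ReLU, clipping, matrix inversion, and sine and cosine on bounded intervals.

A \emph{$k$-head} is a tame family $\cV=(\cV_w)$ of nonempty subsets of the orthogonal group $O(d)$, each of dimension at most $k$. The index $w$ is a vector of global weights, of any fixed length. The class $\Pi_\cV$ consists of the Gaussian policies for which, for a single $w$,
\begin{equation}\label{eq:head}
\Sigma_s=V_s\diag(\sigma_{s,1}^2,\dots,\sigma_{s,d}^2)V_s^\top,\qquad V_s\in\cV_w\quad\text{for all }s.
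\end{equation}
The $d$ local scales are free and are not counted in $k$. All four schemes of \cite{liu} lie in the $0$-head $\cV_w=\{I\}$. More generally, suppose that $\Sigma_s=\Psi(w,z_s)$, where $\Psi$ is tame and $z_s\in\R^k$ is an arbitrary measurable function of the state. Composing $\Psi$ with a semialgebraic choice of eigenbasis shows that these policies lie in a $k$-head. Extra outputs with finitely many values do not change $k$.

We need one consequence of tameness. It is a standard covering estimate \cite{yc}, and we recall the argument. It uses three facts from \cite{vdd}. The members of a tame family have a uniformly bounded number of connected components. The members of a given dimension form a tame family. In a tame set of dimension at most $k$, all but finitely many of the slices $\{y_i=c\}$ have dimension at most $k-1$.

Let $(A_w)$ be a tame family of subsets of $[-1,1]^M$ of dimension at most $k$. We claim that $O(\varepsilon^{-k})$ balls of radius $\varepsilon\le1$ cover $A_w$, uniformly in $w$. For $k=0$ this is the first fact. For $k\ge1$, take a grid of mesh $\varepsilon$ whose hyperplanes avoid the exceptional slices. It cuts $A_w$ in $O(1/\varepsilon)$ slices, and by induction each slice is covered by $O(\varepsilon^{1-k})$ balls. Every point of $A_w$ either lies within $\sqrt M\varepsilon$ of one of these slices, or lies in a component contained in a single grid cell. Rescaling $\varepsilon$ proves the claim. Moving the centers of the balls into the set gives the form that we use.

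\begin{lemma}\label{lem:cover}
Each $k$-head has a constant $K\ge1$ such that, for every $w$ and every $\varepsilon\in(0,1]$, the set $\cV_w$ contains an $\varepsilon$-net in operator norm with at most $K\varepsilon^{-k}$ points.
\end{lemma}

\section{The Variance Capacity Theorem}

Define
\[
g(k)=\min_{n\in\{1,2,\dots\}}\Big(\frac{n+1}2+\frac kn\Big).
\]
Every integer $0\le k\le\binom d2$ can be written as $k=\binom n2+p$ with $1\le n\le d-1$ and $0\le p\le n$. Comparing consecutive terms shows that this $n$ is a minimizer. Hence
\begin{equation}\label{eq:g}
g(k)=n+\frac pn,\qquad \sqrt{2k}+\tfrac12\le g(k)\le\sqrt{2k}+1 .
\end{equation}

We first eliminate the scales. Let $\Sigma$ have the form of Eq.~(\ref{eq:head}), let $v_1,\dots,v_d$ be the columns of $V$, and put $h_j=v_j^\top Hv_j$. Since $h\sigma^2-1-\log\sigma^2\ge\log h$,
\begin{equation}\label{eq:had}
2D(\Sigma,H)\ \ge\ \sum_{j=1}^d\log h_j-\log\det H,
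\end{equation}
with equality when $\sigma_j^2=1/h_j$. To make $h_j$ small, the column $v_j$ must be nearly orthogonal to the directions of large curvature. We will show that a $k$-head can arrange only $k$ such orthogonality relations. The curvatures will be spaced geometrically, so that every relation is worth the same amount.

\paragraph{1. The instance.}
Fix an integer $m$ with $k<m\le\binom d2+1$. The main case is $m=k+1$. Let $n\le d-1$ be the minimizer for $g(m-1)$ described above. Then $m\le\binom{n+1}2+1\le nd$. Draw $u_1,\dots,u_n$ independently and uniformly from the unit ball of $\R^d$, and set
\[
x_i=\Big(1-\frac{i-1}n\Big)\ell,\qquad H=I+\frac1n\sum_{i=1}^n(e^{x_i}-1)\,u_iu_i^\top\ \in\ \cK .
\]
Write $H=I+BB^\top$, where column $i$ of $B$ is $\sqrt{(e^{x_i}-1)/n}\,u_i$. Hadamard's inequality for $I_n+B^\top B$ gives
\begin{equation}\label{eq:det}
\log\det H\le\sum_{i=1}^nx_i=\frac{n+1}2\,\ell .
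\end{equation}
For every unit vector $v$ and every $i$, we have $\langle u_i,v\rangle^2/n\le1$, and so
\begin{equation}\label{eq:ray}
v^\top Hv\ \ge\ 1+(e^{x_i}-1)\frac{\langle u_i,v\rangle^2}n\ \ge\ e^{x_i}\frac{\langle u_i,v\rangle^2}n .
\end{equation}

\paragraph{2. Few inner products can be small.}
Fix $w$. For $V\in\cV_w$, let $\eta(V)$ be the $m$-th smallest of the $nd$ numbers $|\langle u_i,v_j\rangle|$. Put $\eta=\inf_{V\in\cV_w}\eta(V)\in[0,1]$. This is a Lipschitz function of $(u_1,\dots,u_n)$, hence a random variable.

Let $\omega_i$ be the volume of the unit ball of $\R^i$, with $\omega_0=1$. Then
\[
\frac{\omega_i}{\omega_{i-1}}=\int_{-1}^1(1-t^2)^{(i-1)/2}\,dt\ \ge\ \frac{2}{\sqrt{ei}}\ \ge\ \frac1{\sqrt i}.
\]
In a fixed orthonormal basis, $q$ prescribed coordinates of $u_i$ therefore all lie in $[-t,t]$ with probability at most $(2t)^q\omega_{d-q}/\omega_d\le(2t\sqrt d)^q$. The $u_i$ are independent. So for a fixed orthogonal matrix and a fixed set of $m$ pairs $(i,j)$, all $m$ inner products lie in $[-t,t]$ with probability at most $(2t\sqrt d)^m$.

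If $\eta<\varepsilon\le1$, then some matrix in the net of Lemma~\ref{lem:cover} has $m$ inner products in $[-2\varepsilon,2\varepsilon]$. There are at most $d^{2m}$ sets of $m$ pairs. A union bound gives
\[
\Pr(\eta<\varepsilon)\le K\,(4d^{5/2})^m\,\varepsilon^{m-k}.
\]
In particular $\eta>0$ almost surely. Integrating this tail bound yields
\begin{equation}\label{eq:eta}
\E\log\frac1\eta\ \le\ \frac{1+\log K+m\log(4d^{5/2})}{m-k}.
\end{equation}

\paragraph{3. The value of each small inner product.}
Take any $V\in\cV_w$, which may depend on $H$. Let $m_j$ be the number of indices $i$ with $|\langle u_i,v_j\rangle|<\eta$. By the definition of $\eta$, we have $\sum_jm_j\le m-1$. If $m_j<n$, then some $i\le m_j+1$ has $|\langle u_i,v_j\rangle|\ge\eta$, and Eq.~(\ref{eq:ray}) gives
\[
\log h_j\ \ge\ \Big(1-\frac{m_j}n\Big)\ell-\log\frac n{\eta^2}.
\]
If $m_j=n$, the same inequality holds because $h_j\ge1$. We sum over $j$ and use Eqs.~(\ref{eq:had}) and (\ref{eq:det}):
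\begin{align*}
2D(\Sigma,H)&\ \ge\ \Big(d-\frac{m-1}n-\frac{n+1}2\Big)\ell-d\log\frac n{\eta^2}\\
&\ \ge\ \big(d-g(m-1)\big)\ell-d\log d-2d\log\frac1\eta .
\end{align*}
The law of $H$ does not depend on $w$, and Eq.~(\ref{eq:eta}) holds for every $w$. Taking expectations and applying Lemma~\ref{lem:red}(a), we arrive at the main theorem.

\begin{theorem}[Variance capacity]\label{thm:lower}
Let $0\le k\le\binom d2$, and let $\cV$ be a $k$-head with covering constant $K$. For every $\kappa>1$ and every integer $m$ with $k<m\le\binom d2+1$,
\[
L(\Pi_\cV)\ \ge\ \frac{d-g(m-1)}2\log\kappa-\frac d2\log d-d\,\frac{1+\log K+m\log(4d^{5/2})}{m-k}.
\]
In particular, there is a constant $C_\cV$, independent of $\kappa$, such that
\[
L(\Pi_\cV)\ \ge\ \frac{d-g(k)}2\log\kappa-C_\cV .
\]
\end{theorem}

The hard distribution depends only on $d$, $\kappa$ and $m$, so one MDP serves for all architectures. Larger values of $m$ reduce the additive term. For example, if $K\le A^k$ and $1\le k\le\frac12\binom d2$, then $m=2k$ gives $L(\Pi_\cV)\ge\frac12(d-2\sqrt k-1)\log\kappa-O(d\log(Ad))$.

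\subsection{Givens Rotations Attain the Bound}

A Givens rotation is a rotation in one coordinate plane. Let $\mathcal G_k$ be the set of products of $k$ Givens rotations, with any choice of planes. It is a semialgebraic set of dimension at most $k$, hence a $k$-head without global weights. We now choose a good element of $\mathcal G_k$ for each $H\in\cK$.

Write $k=\binom n2+p$ as in Eq.~(\ref{eq:g}). Let $H$ have eigenvalues $e^{x_1}\ge\dots\ge e^{x_d}$ and orthonormal eigenvectors $u_1,\dots,u_d$. The gaps $\delta_t=x_t-x_{t+1}$, for $1\le t<d$, are nonnegative and sum to at most $\ell$. Let $T\subseteq\{1,\dots,n\}$ index the $p$ largest of $\delta_1,\dots,\delta_n$. Define
\begin{equation}\label{eq:part}
c_t=\begin{cases}n-t+\mathbf 1_T(t),&t\le n,\\0,&t>n,\end{cases}\qquad\qquad m_j=\#\{t\ge1:c_t\ge j\}.
\end{equation}
The sequence $(c_t)$ is nonincreasing and sums to $k$. Thus $m_j\ge t$ if and only if $c_t\ge j$, and $\sum_{j=1}^dm_j=k$. If $m_j\ge1$, then $j\le c_{m_j}\le n-m_j+1$, so $j+m_j\le d$.

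\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{A matrix $H\in\cK$ and a budget of $k$ rotations}
Compute $u_1,\dots,u_d$ and the numbers $m_j$ of Eq.~(\ref{eq:part}), and set $V\leftarrow I$\;
\For{$j=1,\dots,d$ with $m_j\ge1$}{
Choose a unit vector $v$ in the span of columns $j,\dots,j+m_j$ of $V$, orthogonal to $u_1,\dots,u_{m_j}$\;
Apply $m_j$ Givens rotations to these columns so that column $j$ becomes $v$\;}
\Return $\Sigma=V\diag\big(1/(d\,h_j)\big)V^\top$, where $h_j=v_j^\top Hv_j$\;
\caption{Local covariance with $k$ rotations}\label{alg}
\end{algorithm}

Consider Algorithm~\ref{alg}. The vector $v$ exists because we impose $m_j$ linear conditions on a space of dimension $m_j+1$. The rotations exist because every unit vector in $\R^{m_j+1}$ is the image of the first basis vector under $m_j$ Givens rotations. Later steps do not change column $j$. At the end, $V\in\mathcal G_k$ and $\log h_j\le x_{m_j+1}$ for every $j$.

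Now substitute $x_i=x_d+\sum_{t\ge i}\delta_t$ and use $\#\{j:m_j<t\}=d-c_t$:
\begin{align*}
\sum_j\log h_j-\log\det H&\ \le\ \sum_{j=1}^dx_{m_j+1}-\sum_{i=1}^dx_i\ =\ \sum_{t=1}^{d-1}(d-c_t-t)\,\delta_t\\
&\ =\ (d-n)\sum_{t\le n}\delta_t-\sum_{t\in T}\delta_t+\sum_{t>n}(d-t)\,\delta_t\\
&\ \le\ \Big(d-n-\frac pn\Big)\sum_{t=1}^{d-1}\delta_t\ \le\ \big(d-g(k)\big)\ell .
\end{align*}
The last line uses $\sum_{t\in T}\delta_t\ge\frac pn\sum_{t\le n}\delta_t$ and $p\le n\le d-1$. Also $\tr(H\Sigma)=1$, which implies $\Sigma\preceq H^{-1}$. Lemma~\ref{lem:red}(b) gives the matching upper bound.

\begin{theorem}\label{thm:upper}
For every $0\le k\le\binom d2$ and every $\kappa>1$,
\[
L(\Pi_{\mathcal G_k})\ \le\ \frac{d-g(k)}2\log\kappa+\frac d2\log d .
\]
Hence the coefficient $d-g(k)$ in Theorem~\ref{thm:lower} is optimal for every $d$ and $k$.
\end{theorem}

When $k=\binom n2$, all rotations act on the first $n$ coordinates. In this case an optimal design is simple: a full local covariance on $n$ fixed action coordinates, and local scales on the others.

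\subsection{One Global Covariance}

Let $\Pi_N$ be the class of Gaussian policies whose covariance takes at most $N$ values over the state space. The values can be any positive definite matrices. The class $\Pi_1$ contains scheme 1 of \cite{liu}, and we compute its loss as a baseline. Put
\[
\phi(\theta)=\log\big(1+\theta(\kappa-1)\big)-\theta\ell,\qquad \sigma_0^2=\frac\ell{\kappa-1},\qquad \theta_*=\frac1\ell-\frac1{\kappa-1}\in(0,1).
\]
The concave function $\phi$ is maximal at $\theta_*$, where $1+\theta_*(\kappa-1)=(\kappa-1)/\ell$. The maximum is
\[
\phi_*=\sigma_0^2-1-\log\sigma_0^2=\ell-\log\ell-1+o(1)\qquad(\kappa\to\infty).
\]
The number $e^{\phi_*}$ is Specht's ratio, the sharp constant in the reverse inequality between the arithmetic and geometric means \cite{specht}.

For the lower bound, let $H=\kappa I$ with probability $\theta_*$, and let $H=I$ otherwise. For every fixed $\Sigma$,
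\[
\E D(\Sigma,H)=D(\Sigma,\E H)+\tfrac d2\phi(\theta_*)\ \ge\ \tfrac d2\phi_*.
\]
For the upper bound, use the mean $\mu_s^*$ and the covariance $\sigma_0^2I$. By Eq.~(\ref{eq:price}), $\Delta_\pi(s)\le D(\sigma_0^2I,\bar H)$. Each eigenvalue $h\in[1,\kappa]$ of $\bar H$ contributes $\frac12[h\sigma_0^2-1-\log(h\sigma_0^2)]$. This expression is convex in $h$ and equals $\phi_*/2$ at both endpoints.

\begin{proposition}\label{prop:global}
For every $\kappa>1$, we have $L(\Pi_1)=\frac d2\phi_*$.
\end{proposition}

\subsection{Finitely Many Covariances}

We now drop tameness and count bits. If the state reaches the covariance through $\log_2N$ bits, then the policy lies in $\Pi_N$, whatever the decoder is. Throughout this subsection $\kappa\ge4$, so that $\theta_*\ell=1-\ell/(\kappa-1)\ge\frac12$.

\paragraph{1. Lower bound.}
Take an integer $j$ with $\theta_*d<j\le d$, and put
\[
\theta=\frac jd,\qquad\beta=j-\theta_*d,\qquad b=\frac\beta j\in(0,1),\qquad x=\frac b{1-b}=\frac\beta{\theta_*d}.
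\]
Let $G$ be a $d\times j$ standard Gaussian matrix, let $Q$ be the orthogonal projector onto its column space, and let $H=I+(\kappa-1)Q$. By rotation invariance, $\E[GG^\top|Q]$ is a multiple of $Q$. The Frobenius norm of $G$ is independent of $Q$, so taking traces shows that the multiple is $d$. For any fixed $\Sigma$, the conditional Jensen inequality gives
\[
\E\exp\Big(-\frac{\beta(\kappa-1)}2\tr(Q\Sigma)\Big)\le\E\exp\Big(-\frac{\beta(\kappa-1)}{2d}\tr(G^\top\Sigma G)\Big)=\det\big(I+b\theta(\kappa-1)\Sigma\big)^{-j/2}.
\]
Let $\tau_1,\dots,\tau_d$ be the eigenvalues of $\Sigma$. Since $\log\det H=d\theta\ell$,
\begin{equation}\label{eq:mgf}
-\frac1\beta\log\E e^{-\beta D(\Sigma,H)}\ \ge\ \frac12\sum_{i=1}^d\Big[\tau_i+\frac1b\log\big(1+b\theta(\kappa-1)\tau_i\big)-1-\log\tau_i-\theta\ell\Big].
\end{equation}
Put $y=(1+\theta(\kappa-1))\tau_i$. We have $\tau_i\ge\frac1b\log(1+b\tau_i)$ and $(1+b\tau_i)(1+b\theta(\kappa-1)\tau_i)\ge1+by$. The $i$-th bracket is therefore at least
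\begin{align*}
\phi(\theta)+\frac1b\log(1+by)-\log y-1&\ \ge\ \phi(\theta)+\frac{\log(1+x)}x-1\\
&\ \ge\ \phi(\theta)-\frac x{2+x}\ \ge\ \phi(\theta)-\log\Big(1+\frac x2\Big).
\end{align*}
The first inequality minimizes over $y$, and the minimum is at $y=1/(1-b)$. The second uses $\log(1+x)\ge2x/(2+x)$. The third uses $\log(1+z)\ge z/(1+z)$ with $z=x/2$. Moreover,
\[
\phi(\theta)=\phi_*+\log\Big(1+\frac{\beta\ell}d\Big)-\frac{\beta\ell}d,\qquad \frac{\beta\ell}d=x\,\theta_*\ell\ge\frac x2 .
\]
So every bracket in Eq.~(\ref{eq:mgf}) is at least $\phi_*-\beta\ell/d$. For any $N$ covariances, Jensen's inequality now gives
\[
\E\min_{i\le N}D(\Sigma_i,H)\ \ge\ -\frac1\beta\log\sum_{i\le N}\E e^{-\beta D(\Sigma_i,H)}\ \ge\ \frac d2\phi_*-\frac{\beta\ell}2-\frac{\log N}\beta .
\]
Let $\beta_0=\sqrt{2\log N/\ell}$ and choose $j=\lfloor\theta_*d+\beta_0\rfloor+1$, so that $\beta_0<\beta\le\beta_0+1$. If $j\le d$, we obtain
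\begin{equation}\label{eq:Nlower}
\E\min_{i\le N}D(\Sigma_i,H)\ \ge\ \frac d2\phi_*-\sqrt{2\ell\log N}-\frac\ell2 .
\end{equation}
If $j>d$, then $\sqrt{2\ell\log N}=\beta_0\ell\ge d(1-\theta_*)\ell\ge d\phi_*$. The right side of Eq.~(\ref{eq:Nlower}) is then negative, and the inequality holds for any law of $H$.

\paragraph{2. Upper bound.}
We quantize a fixed $n\times n$ block of $H$. On positive definite $n\times n$ matrices we use the Thompson metric, in which $A$ and $A'$ are within distance $t$ when $e^{-t}A'\preceq A\preceq e^tA'$. Both this metric and the measure $(\det A)^{-(n+1)/2}dA$ are invariant under congruence. All balls of radius $\frac12$ therefore have the same measure. In terms of the logarithms $z_i$ of the eigenvalues, the measure has density proportional to $\prod_{i<j}2\sinh(|z_i-z_j|/2)$.

Take a maximal subset of $\{A:I\preceq A\preceq\kappa I\}$ with pairwise distances greater than $1$. It is a $1$-net, and we call its size $N_n$. The balls of radius $\frac12$ around its points are disjoint. They lie in the region $z\in[-\frac12,\ell+\frac12]^n$, while the ball around $I$ is the region $z\in[-\frac12,\frac12]^n$. For $t\ge0$ we have $t\le2\sinh(t/2)\le te^{t/2}$. On the larger region, convexity gives $\sum_{i<j}|z_i-z_j|\le(\ell+1)n^2/4$. Comparing the measures of the two regions by scaling, we get
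\[
\log N_n\le\frac{(\ell+1)n^2}8+\frac{n(n+1)}2\log(\ell+1)\le\frac{(\ell+c)n^2}8,\qquad c=1+8\log(\ell+1).
\]

Given $H\in\cK$, let $A$ be its leading $n\times n$ block and let $A'$ be a net point within distance $1$ of $A$. Set $\Sigma^{-1}=2\diag(eA',\kappa I_{d-n})$. For $n=0$ the first block is absent and $N_0=1$. A positive definite matrix with two diagonal blocks is at most twice its block diagonal part, so $H\preceq\Sigma^{-1}$. The Schur complement of $A$ in $H$ is at least $I$, so $\det H\ge\det A$. Hence
\[
-\tfrac12\log\det(H\Sigma)\le\tfrac12(d-n)\ell+\tfrac d2\log2+n .
\]
Choose $n=\min\{d,\lfloor\sqrt{8\log N/(\ell+c)}\rfloor\}$, so that $N_n\le N$. Since $(1+c/\ell)^{-1/2}\ge1-c/(2\ell)$,
\[
n\ \ge\ \min\big\{d,\sqrt{8\log N/\ell}\big\}-\frac{dc}{2\ell}-1 .
\]
Lemma~\ref{lem:red} and Proposition~\ref{prop:global} turn the two estimates into the following statement.

\begin{theorem}\label{thm:bits}
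For every $d\ge2$, $\kappa\ge4$ and $N\ge1$,
\[
L(\Pi_1)-\sqrt{2\ell\log N}-\frac\ell2\ \le\ L(\Pi_N)\ \le\ \Big(\frac{d\ell}2-\sqrt{2\ell\log N}\Big)_++\frac\ell2+2d\log(\ell+1)+2d .
\]
Consequently $L(\Pi_N)=\big(\frac{d\ell}2-\sqrt{2\ell\log N}\big)_++O\big(\ell+d\log(\ell+1)\big)$, with an absolute implied constant.
\end{theorem}

The error term is $o(d\ell)$ when $d$ and $\kappa$ both tend to infinity. If $\log N\sim\rho\,d^2\ell/8$ for a fixed $\rho>0$, then $L(\Pi_N)/L(\Pi_1)\to(1-\sqrt\rho)_+$. The constant $\sqrt2$ in the lower bound therefore cannot be reduced.

The lower bound also applies to $k$-heads at a fixed condition number. By Eq.~(\ref{eq:had}), the best variances for a given frame lie in $[1/\kappa,1]$. For each $w$, the covariances of Eq.~(\ref{eq:head}) with such variances have a $1/(\kappa d)$-net in operator norm of size $N$, where $\log N=\log K+O((k+d)\log(\kappa d))$. Since $\nabla_\Sigma D=\frac12(H-\Sigma^{-1})$, rounding to this net changes $D$ by at most $\frac12$. Eq.~(\ref{eq:Nlower}) then gives
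\[
L(\Pi_\cV)\ \ge\ L(\Pi_1)-O\Big(\sqrt{\ell\,\big(\log K+(k+d)\log(\kappa d)\big)}\Big).
\]
Fix $\kappa\ge4$ and let $d\to\infty$. Heads with $\log K+k\log d=o(d^2)$ then recover a vanishing fraction of the worst-case loss of a global covariance.

\section{Examples}

We apply the results to designs in common use. Table~\ref{tab} gives the limit of $2L/\log\kappa$ as $\kappa\to\infty$ with $d$ fixed.

\begin{table}[h]
\centering
\caption{Worst-case loss of each design, in units of $\frac12\log\kappa$.}\label{tab}
\begin{tabular}{lcc}
\toprule
covariance & real outputs per state & loss\\
\midrule
global (scheme 1 of \cite{liu}, or a full matrix) & $0$ & $d$\\
local scales (schemes 2, 3 and 4 of \cite{liu}) & $d$ & $d-1$\\
local diagonal plus rank $r$ & $d+dr$ & $d-1-r$\\
local scales and $k$ Givens rotations & $d+k$ & $d-g(k)$\\
local scales and any $k$-head & $d+k$ & at least $d-g(k)$\\
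\bottomrule
\end{tabular}
\end{table}

\subsection{Local Variance Scale}

Schemes 2, 3 and 4 produce diagonal covariances, so Theorem~\ref{thm:lower} applies with $k=0$ and $g(0)=1$. For $k=0$, Algorithm~\ref{alg} returns a diagonal covariance with entries at most $1$. Each of the three schemes can represent it, including the clipped one with global variance $1$. This gives the second row of the table.

There is also a bound without an additive constant. Let $j=\lceil\theta_*d\rceil$. By the Schur--Horn theorem there is an orthogonal projector $Q$ of rank $j$ with constant diagonal $j/d$. Take the single state $H=I+(\kappa-1)Q$. For $V=I$, Eq.~(\ref{eq:had}) is the formula for factorized Gaussians analyzed in \cite{ms}, and it gives $D\ge\frac d2\phi(j/d)$. Since $\phi'\ge-\ell$, each of the three schemes has
\[
L\ \ge\ L(\Pi_1)-\tfrac12\log\kappa\qquad\text{for all }d\ge2\text{ and }\kappa>1.
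\]

\subsection{Low-Rank Corrections}

Let $\Sigma=\Lambda+UU^\top$, where $\Lambda$ is positive diagonal and $U$ has $r\le d-1$ columns. For the upper bound, use the eigenvectors $u_i$ and eigenvalues $e^{x_1}\ge\dots\ge e^{x_d}$ of $H$. Give $\Sigma$ the eigenvalue $e^{-x_1}$ on $u_1,\dots,u_{d-r}$, and the eigenvalue $e^{-x_i}$ on $u_i$ for $i>d-r$. This matrix has the required form and satisfies $\Sigma\preceq H^{-1}$. It has $-\log\det(H\Sigma)=\sum_{i\le d-r}(x_1-x_i)\le(d-r-1)\ell$.

For the lower bound, let $\kappa\ge d$ and take the single state $H=I+\frac{\kappa-1}d\mathbf 1\mathbf 1^\top$. Let $Q$ project onto an $r$-dimensional space containing the columns of $U$, and put $H'=Q+\frac\kappa d(I-Q)$. The diagonal entries of $H$ are at least $\kappa/d$, and those of $H'$ are at most $\kappa/d$. Hence
\[
\tr(H\Sigma)\ \ge\ \frac\kappa d\tr\Lambda+\tr(UU^\top)\ \ge\ \tr(H'\Sigma).
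\]
Together with $D(\Sigma,H')\ge0$, this gives
\[
2D(\Sigma,H)\ \ge\ \log\det H'-\log\det H\ \ge\ (d-r-1)\ell-d\log d .
\]
This proves the third row of the table. The $dr$ extra outputs remove the cost of $r+1$ dimensions. When $dr\le\binom d2$, the same number of Givens angles removes the cost of more than $\sqrt{2dr}$ dimensions.

\section{Conclusion}

We have determined how much a state-dependent covariance can add to a Gaussian policy in ill-conditioned concave problems. The local scales of Liu, Gu and Liu do improve on a global variance, and in the worst case the improvement is worth one action dimension. With $k$ more outputs it is worth at most $g(k)\approx\sqrt{2k}$ dimensions, and Givens rotations reach this limit. A similar square-root law holds when the outputs are counted in bits. These are worst-case statements about what a policy can represent. They do not address the speed of training, and a task whose curvature is aligned with the action coordinates can gain much more from local scales. The exact trade-off at a fixed condition number, when the number of outputs is proportional to $d^2$, remains open.

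\end{document}
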